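\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\BSS}{\mathcal{BSS}}
\newcommand{\tg}{\tilde g}
\newcommand{\tG}{\tilde G}
\newcommand{\tv}{\tilde v}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Roughness at a Fixed Sampling Frequency:\\ Volatility Clustering Removes Aliasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric inference on the roughness of a Brownian semistationary process rests on in-fill asymptotics, but it is applied at a fixed and often coarse sampling interval. With constant volatility this gap cannot be closed, because kernels of every roughness can give the same sampled law. We prove that volatility clustering removes the obstruction. The law of the process at any one sampling frequency then determines the whole kernel, and hence the roughness index. The kernel is nonparametric, with a tail that is a continuous mixture of exponentials. No model is imposed on the volatility, leverage is arbitrary, and the observations may be noisy. Without noise, and with imperfect leverage, the sampled law determines the entire continuous-time law. We also construct a strongly consistent estimator of the roughness index from one time series with a fixed step.
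\end{abstract}

\section{Introduction}

The \emph{roughness} of a stochastic process describes its paths at arbitrarily small time scales. A flexible framework for studying it is the class of \emph{Brownian semistationary} ($\BSS$) processes of Barndorff-Nielsen and Schmiegel (2009),
\begin{equation}\label{bss}
X_t=\int_{-\infty}^t g(t-s)\sigma_s\,dW_s .
\end{equation}
Here $W$ is a Brownian motion, $\sigma$ is a stochastic volatility, and $g(x)$ behaves like $x^\alpha$ near zero. The \emph{roughness index} $\alpha\in(-\frac12,\frac12)$ corresponds to the Hurst index $\alpha+\frac12$. Barndorff-Nielsen et al.\ (2013) and Corcuera et al.\ (2013) estimate it by the change-of-frequency (COF) method. Bennedsen, Hounyo, Lunde and Pakkanen (2016), whose paper is our starting point, test $H_0:\alpha=\alpha_0$ by their local fractional bootstrap.

All of this theory lets the sampling interval $\Delta$ tend to zero. In applications $\Delta$ is fixed, and it is the record that is long:
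\begin{itemize}
\item Bennedsen et al.\ (2016) use 498 days of futures prices, sampled as sparsely as every 15 minutes to avoid microstructure noise;
\item they test Kolmogorov's scaling law on 400 stretches of turbulence data, at rates down to 1 Hz;
\item the roughness of volatility is commonly inferred from years of noisy daily measurements, and the meaning of such estimates is disputed (Rogers, 2023; Cont and Das, 2024).
\end{itemize}
This raises a question that comes before the size of any test. Does $H_0$ restrict the law of data sampled at a fixed frequency at all, if no parametric form ties the fine scales to the coarse ones? For Gaussian processes one expects a negative answer, because of \emph{aliasing} (Phillips, 1973; Hansen and Sargent, 1983). We confirm this: with constant volatility, one sampled law can be compatible with every value of $\alpha$.

The contribution of this paper is to show that stochastic volatility reverses the answer. Suppose that the forecast of future variance from past observations is not flat. Then, for every $\Delta>0$, the law of $(X_{k\Delta})_{k\in\Z}$ determines $g$, including its behavior at scales far below $\Delta$ (Theorem \ref{main}). The volatility is latent and its law is unknown. It need not be Markovian or regular, and it may depend on $W$ in any way. The main restriction is that the tail of $g$ be a continuous mixture of exponentials, as it is for the gamma and power-law kernels. The Gaussian counterexample lies in this same class, so the tail condition alone gives no identification.

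We go on to recover the continuous-time law of $X$ and of its volatility (Theorem \ref{law}). For long-memory volatility we identify $\alpha$ without the mixture condition on the kernel (Theorem \ref{long}). Finally, we estimate $g$ and $\alpha$ consistently with $\Delta$ fixed (Theorem \ref{est}). We do not obtain rates of convergence.

Section \ref{setup} gives the assumptions and reviews related results. Section \ref{ident} states the identification theorems, Section \ref{estim} treats estimation, and Section \ref{concl} concludes. Appendix \ref{tails} contains two lemmas on kernel tails, and Appendix \ref{proofs} contains the proofs.

\section{Setup, assumptions, and review of existing results}\label{setup}

Functions on $\R_+$ are extended by zero to the negative axis. We write $*$ for convolution, $p_a(x)=x^a/\Gamma(1+a)$, and
\[
(g\star h)(t)=\int_0^\infty g(t+u)h(u)\,du .
\]
The Laplace transforms of $g,\tg,h,\tilde h$ are $G,\tG,H,\tilde H$. Let $\mathcal A$ be the set of measurable functions $\ell$ on $\R_+$ such that $|\ell(x)|\le Cx^{\eta-1}e^{Cx}$ for some $C,\eta>0$.

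\subsection{$\BSS$ setup and assumptions}

We work on a filtered probability space with time set $\R$. The increments of the Brownian motion $W$ over $[s,t]$ are $\mathcal F_t$-measurable and independent of $\mathcal F_s$, and $\sigma$ is progressively measurable. We observe
\[
Y_k=X_{k\Delta}+\varepsilon_k,\qquad k\in\Z,
\]
where $\varepsilon$ is measurement noise, possibly zero. Our assumptions are invariant under a change of time unit, so \emph{we set $\Delta=1$}.

\begin{description}
\item[Assumption 1.] The kernel $g\in L^2(\R_+)$ is real and satisfies the following.
\item[(i)] $g=c\,(p_\alpha+p_\alpha*\ell)$ for some $c>0$, $\alpha\in(-\frac12,\frac12)$ and $\ell\in\mathcal A$.
\item[(ii)] There are $x_0\ge1$ and signed Radon measures $\mu_0,\mu_1$ on $(0,\infty)$ such that
\begin{equation}\label{tail}
g(x)=\int_{(0,\infty)} e^{-xy}\big(\mu_0(dy)+x\mu_1(dy)\big),\qquad x\ge x_0 .
\end{equation}
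The function $\bar g$ obtained by putting $|\mu_0|,|\mu_1|$ in \eqref{tail} is finite and square integrable on $[x_0,\infty)$.
\item[(iii)] The support of the distribution $\nu=\mu_0+\mu_1'$ on $(0,\infty)$ is nonempty and has no isolated points.
\end{description}

Part (i) gives $g(x)=cp_\alpha(x)(1+O(x^\eta))$ at zero. Formula \eqref{tail} writes the tail as a mixture of exponentials with mixing distribution $\nu$, which we call the \emph{decay spectrum}. Part (iii) excludes finite mixtures, such as the Ornstein--Uhlenbeck kernel. None of $c,\alpha,\ell,x_0,\nu$ is assumed known.

\begin{example}\label{kernels}
Let $g(x)=x^\alpha L(x)$, where $L\in C^2[0,\infty)$, $L(0)>0$ and $L''$ grows at most exponentially. The function
\[
F(x)=(p_{-\alpha}*g)(x)=\frac{x}{\Gamma(1-\alpha)}\int_0^1(1-t)^{-\alpha}t^\alpha L(xt)\,dt
\]
is $C^2$, and $F=F'(0)p_1+p_1*F''$. Since $p_1=p_{-\alpha}*p_\alpha$, part (i) holds with $c=F'(0)$ and $\ell=F''/c$.

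Parts (ii) and (iii) hold for a gamma tail $x^\beta e^{-\lambda x}$ with $\beta<1$, $\beta\neq0$ and $\lambda>0$. Take $\mu_0=0$ and $\mu_1(dy)=p_{-\beta}(y-\lambda)\,dy$. They also hold for a power-law tail $x^\beta(1+x)^{-\beta-\lambda}$ with $|\beta|<\frac12<\lambda$. This is $x$ times the Laplace transform of a positive, analytic, nonconstant density. In both cases $\beta$ need not be related to $\alpha$, and $L$ is a free function on an arbitrarily long interval.
\end{example}

\begin{description}
\item[Assumption 2.] $\E\sigma_t^2=1$ for all $t$. Each $\varepsilon_k$ is square integrable and $\mathcal F_k$-measurable. For some integer $q\ge1$ we have $\E[\varepsilon_k\mid\mathcal F_{k-q}\vee\mathcal S]=0$ for all $k$, where $\mathcal S$ is generated by $\sigma$ and the increments of $W$.
\end{description}

The first condition places the scale of $X$ in the kernel. The noise may be heteroskedastic, serially correlated over a finite range, and of any size. A \emph{model} is a collection $(g,\sigma,W,\varepsilon)$ that satisfies Assumptions 1 and 2. The last assumption expresses volatility clustering.

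\begin{description}
\item[Assumption 3.] For some bounded measurable function $\Psi$ of $(Y_k)_{k\le0}$, the function
\[
v_\Psi(s)=\E[\Psi\sigma_s^2],\qquad s>0,
\]
is not almost everywhere constant.
\end{description}

Without leverage or noise, this says only that the volatility moves.

\begin{proposition}\label{cluster}
Consider a model in which $\sigma$ is independent of $W$, and $\sigma^2$ is covariance stationary with continuous autocovariance $\gamma$. Assumption 3 holds if either
\begin{description}
\item[(i)] $\varepsilon=0$ and $\gamma$ is not constant, or
\item[(ii)] the noise has finite fourth moments and $\gamma$ is not constant on any half-line.
\end{description}
\end{proposition}

\begin{example}
For a case with leverage, let $\sigma_t=\exp(Z_t-\E Z_t^2)$ with $Z_t=\int_{-\infty}^ta(t-s)\,dB_s$. Suppose that $0<a\in L^2(\R_+)$, $g\ge0$, and $d[B,W]_t=\rho\,dt$ with $\rho\ne0$. Gaussian integration by parts gives
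\[
\E[Y_0\sigma_s^2]=2\rho\int_0^\infty g(u)a(s+u)\E[\sigma_{-u}\sigma_s^2]\,du .
\]
This is nonzero and tends to zero as $s\to\infty$, so Assumption 3 holds with a truncation of $Y_0$. Both Ornstein--Uhlenbeck and rough log-volatilities are covered.
\end{example}

\subsection{Inference at a fixed frequency and existing results}

Let $r=g\star g$ be the autocovariance of $X$. For ergodic noise-free data with a fixed step, the quadratic COF estimator converges to
\[
\frac12\log_2\frac{3r(0)-4r(2)+r(4)}{3r(0)-4r(1)+r(2)}-\frac12 .
\]
For $g(x)=e^{-x}$ this is about $-0.21$, although $\alpha=0$. Bennedsen, Lunde and Pakkanen (2014) document this bias by simulation. Other methods avoid the difficulty in different ways. Brockwell et al.\ (2013) estimate a minimum-phase kernel nonparametrically, but let $\Delta\to0$. Belomestny et al.\ (2019) keep $\Delta$ fixed in a L\'evy-driven moving average, but take the kernel as known. Bolko et al.\ (2023) estimate roughness from daily data within a parametric model.

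The closest precedents for our result concern finitely many parameters. Heteroskedasticity identifies factor loadings and structural impact matrices (Sentana and Fiorentini, 2001; Rigobon, 2003; Lewis, 2021). Independent non-Gaussian shocks identify a subsampled vector autoregression (Gong et al., 2015; Tank et al., 2019). Hinich and Wolinsky (1988) use the bispectrum to detect aliasing. We owe to this literature the idea of looking beyond unconditional second moments. Here the unknown is a function on the half-line, and the shocks are dependent in an unspecified way.

\section{Identification at a fixed frequency}\label{ident}

We use the observable moments
\[
R_\Psi(j,k)=\E[\Psi\,Y_jY_{j+k}],\qquad j,k\ge q,
\]
where $\Psi$ is a bounded function of $(Y_i)_{i\le0}$.

\begin{lemma}\label{moments}
In any model, $R_1(j,k)=(g\star g)(k)$. If $|\Psi|\le1$, then $R_\Psi(j,k)=(g\star h_j)(k)$ for functions $h_j\in L^2(\R_+)$ that satisfy
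\begin{equation}\label{hj}
\|h_j\|_2\le\|g\|_2,\qquad h_j(u)=g(u)\,v_\Psi(j-u)\quad\text{for a.e. }u\in(0,j).
\end{equation}
\end{lemma}

An informal calculation shows why this helps. Suppose that $v_\Psi(s)=e^{-\beta s}$, as happens for a suitably centered and scaled $\Psi$ in affine volatility models. For large $j$, the function $h_j$ is then close to a multiple of $g(u)e^{\beta u}$. As sequences in $k$, the moments $R_1$ and $R_\Psi$ have decay spectra proportional to $G(y)\nu$ and $G(y-\beta)\nu$. The unknown $\nu$ cancels in the ratio, and
\[
G(y-\beta)/G(y)\approx1+\beta(1+\alpha)/y\qquad\text{for large }y .
\]
In general $v_\Psi$ is an unknown function of a continuous variable, and a competing model may choose its own. The main theorem shows that this freedom cannot make up for a wrong kernel. We mark the objects of a second model with a tilde.

\begin{theorem}\label{main}
Consider two models, at least one of which satisfies Assumption 3. If $(Y_k)_{k\in\Z}$ and $(\tilde Y_k)_{k\in\Z}$ have the same law, then $g=\tg$. In particular, $\alpha=\tilde\alpha$.
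\end{theorem}

The proof shows that if $g\ne\tg$, then the pair $(v_\Psi,\tv_\Psi)$ solves a Volterra delay equation with periodic coefficients. Its bounded solutions form a finite-dimensional space, so we may pass to a solution that is an exponential times a periodic function. Such a solution imposes two reflection identities on $\tG/G$, and together these force $\tG/G=1$.

\begin{remark}
The proof uses only the Itô isometry and the martingale property. Theorem \ref{main} therefore remains true, for predictable $\sigma$, if $W$ is replaced by a centered L\'evy process with unit variance and unknown law.
\end{remark}

Once the kernel is known, the rest of the model can be recovered. We say that leverage is \emph{imperfect} if $dW=\rho\,dB+\sqrt{1-\rho^2}\,dW'$ with $|\rho|<1$, where $B,W'$ are $(\mathcal F_t)$-Brownian motions and $W'$ is independent of $(\sigma,B)$. The case $\rho=0$ is independence of $\sigma$ and $W$.

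\begin{theorem}\label{law}
In the setting of Theorem \ref{main}, suppose that $\varepsilon=\tilde\varepsilon=0$.
\begin{description}
\item[(i)] If leverage is imperfect in both models, then the joint law of $(X_t)_{t\in\R}$, $(\int_s^t\sigma_u\,dW_u)_{s<t}$ and $(\int_s^t\sigma_u^2\,du)_{s<t}$ is the same in both.
\item[(ii)] Let leverage be arbitrary, and let $\sup_t\E|\sigma_t|^p$ and $\sup_t\E|\tilde\sigma_t|^p$ be finite for every $p\geq1$. Then $\E[X_{t_1}\cdots X_{t_n}]=\E[\tilde X_{t_1}\cdots\tilde X_{t_n}]$ for all $n$ and all real $t_1,\dots,t_n$.
\end{description}
\end{theorem}

Part (i) needs no higher moments or moment determinacy, so it applies to log-normal volatility. The next result shows that neither clustering nor the condition on the tail can simply be dropped.

\begin{proposition}\label{sharp}
\textbf{(i)} Let $g(x)=x^\alpha e^{-\lambda x}$ with $0<|\alpha|<\frac12$ and $\lambda>0$, and let $\sigma=\tilde\sigma=1$. For every $\tilde\alpha\in(-\frac12,\frac12)$ there is a kernel $\tg$, satisfying Assumption 1 with index $\tilde\alpha$, such that $(X_k)$ and $(\tilde X_k)$ have the same law.

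\textbf{(ii)} If Assumption 1(iii) is omitted, any two indices can be realized by noise-free models that satisfy Assumption 3 and have the same sampled law.
\end{proposition}

For the index alone, the mixture condition can be moved from the kernel to the volatility. The following result does not use Assumption 1. It allows a general slowly varying factor, as in Bennedsen et al.\ (2016).

\begin{theorem}\label{long}
Consider two processes of the form \eqref{bss}, each of which satisfies the following.
\begin{description}
\item[(i)] $g(x)=x^\alpha L(x)$ with $|\alpha|<\frac12$ and $L$ slowly varying at zero. Moreover, $g$ is continuous on $(0,\infty)$, $g(1)\ne0$, and $g(x)=O(e^{-\lambda x})$ at infinity for some $\lambda>0$.
\item[(ii)] $\sigma$ is independent of $W$, and $\sigma^2$ is covariance stationary. For large $t$ its autocovariance is an absolutely convergent integral $\gamma(t)=\int e^{-ty}\pi(dy)$, where $\pi$ is a signed measure on $(0,\infty)$ whose support accumulates at $0$.
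\end{description}
If $(X_k)$ and $(\tilde X_k)$ have the same law, then $\alpha=\tilde\alpha$.
\end{theorem}

Condition (ii) holds for every completely monotone $\gamma$ that tends to zero more slowly than any exponential.

\section{Estimation and testing}\label{estim}

Let $\mathcal G$ be a set of kernels that satisfy Assumption 1. We require that $\mathcal G$ be compact in $L^2(\R_+)$ and that the index $\alpha(\cdot)$ be continuous on it. For instance, fix $x_0$ and $\delta>0$ in Example \ref{kernels}. Take $|\alpha|\le\frac12-\delta$, $L(0)\ge\delta$, $L$ in a closed ball of $C^{2,1}[0,x_0+1]$, and on $[x_0,\infty)$ a positive multiple of a gamma tail with parameters in a compact set. Both requirements then follow from the Arzel\`a--Ascoli theorem. No such restriction is placed on the volatility.

Let $\Psi_0=1$, and let $\Psi_1,\Psi_2,\dots$ enumerate the sines and cosines of the finite rational combinations of $Y_0,Y_{-1},\dots$. Write $R=(R_{\Psi_i}(j,k))$, with $i\ge0$ and $j,k\ge q$, where $q$ is known. On such arrays use the metric
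\[
\mathsf d(R',R'')=\sum_{i,j,k}2^{-i-j-k}\min\{1,|R'_{ijk}-R''_{ijk}|\}.
\]
Let $\mathcal M$ be the set of pairs $(\tg,\tilde R)$ with $\tg\in\mathcal G$ and $\tilde R_{ijk}=(\tg\star h_{ij})(k)$. Here $h_{0j}=\tg$. For each $i\ge1$, the functions $h_{ij}$ must satisfy \eqref{hj} with kernel $\tg$ and some function $v_i$ with $|v_i|\le1$.

\begin{description}
\item[Step 1.] From $Y_1,\dots,Y_n$, form the array $\widehat R_n$ of time averages corresponding to $R$. Set entries that cannot be computed to zero.
\item[Step 2.] In a fixed dense sequence in $\mathcal M$, take the first pair $(\widehat g_n,\tilde R)$ for which $\mathsf d(\widehat R_n,\tilde R)$ is within $1/n$ of its infimum over $\mathcal M$. Put $\widehat\alpha_n=\alpha(\widehat g_n)$.
\item[Step 3.] To test $H_0:\alpha=\alpha_0$, compute $T_n=\inf\{\mathsf d(\widehat R_n,\tilde R):(\tg,\tilde R)\in\mathcal M,\ \alpha(\tg)=\alpha_0\}$.
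\end{description}

\begin{theorem}\label{est}
Suppose that Assumptions 1--3 hold, $g\in\mathcal G$, and $(Y_k)$ is stationary and ergodic. Then $\|\widehat g_n-g\|_2\to0$ and $\widehat\alpha_n\to\alpha$ almost surely. If $\delta_n\downarrow0$ is such that $\mathsf d(\widehat R_n,R)=o_p(\delta_n)$, then the test that rejects for $T_n>\delta_n$ has error probability tending to zero, whether or not $H_0$ holds.
\end{theorem}

\section{Conclusion}\label{concl}

Within a nonparametric class of kernels, a hypothesis on the roughness of a $\BSS$ process can be decided from a long record at any fixed frequency, provided that volatility clusters. With constant volatility this can be impossible. Stochastic volatility, which in-fill methods treat as a nuisance, carries the information about the scales below the sampling interval.

The argument uses analytic continuation, so we expect the nonparametric problem to be severely ill-posed. The estimator of Section \ref{estim} establishes consistency, and we make no claim about its finite-sample performance. Optimal rates remain open. So does the case of kernels whose tail is a finite sum of exponentials, outside the setting of Theorem \ref{long}.

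\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Barndorff-Nielsen, O.~E., J.~M. Corcuera and M. Podolskij (2013). Limit theorems for functionals of higher order differences of Brownian semi-stationary processes. In \emph{Prokhorov and Contemporary Probability Theory}. Springer.
\item Barndorff-Nielsen, O.~E. and J. Schmiegel (2009). Brownian semistationary processes and volatility/intermittency. In \emph{Advanced Financial Modelling}. De Gruyter.
\item Belomestny, D., V. Panov and J. Woerner (2019). Low-frequency estimation of continuous-time moving average L\'evy processes. \emph{Bernoulli} 25.
\item Bennedsen, M., U. Hounyo, A. Lunde and M.~S. Pakkanen (2016). The local fractional bootstrap. arXiv:1605.00868.
\item Bennedsen, M., A. Lunde and M.~S. Pakkanen (2014). Discretization of L\'evy semistationary processes with application to estimation. arXiv:1407.2754.
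\item Bolko, A., K. Christensen, M.~S. Pakkanen and B. Veliyev (2023). A GMM approach to estimate the roughness of stochastic volatility. \emph{J. Econometrics} 235.
\item Brockwell, P., V. Ferrazzano and C. Kl\"uppelberg (2013). High-frequency sampling and kernel estimation for continuous-time moving average processes. \emph{J. Time Ser. Anal.} 34.
\item Cont, R. and P. Das (2024). Rough volatility: fact or artefact? \emph{Sankhya B} 86.
\item Corcuera, J.~M., E. Hedevang, M.~S. Pakkanen and M. Podolskij (2013). Asymptotic theory for Brownian semi-stationary processes with application to turbulence. \emph{Stochastic Process. Appl.} 123.
\item Gong, M., K. Zhang, B. Sch\"olkopf, D. Tao and P. Geiger (2015). Discovering temporal causal relations from subsampled data. \emph{Proc. ICML}.
\item Hale, J. and S. Verduyn Lunel (1993). \emph{Introduction to Functional Differential Equations}. Springer.
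\item Hansen, L.~P. and T. Sargent (1983). The dimensionality of the aliasing problem in models with rational spectral densities. \emph{Econometrica} 51.
\item Hinich, M. and M. Wolinsky (1988). A test for aliasing using bispectral analysis. \emph{J. Amer. Statist. Assoc.} 83.
\item Lax, P. (1959). Translation invariant spaces. \emph{Acta Math.} 101.
\item Lewis, D. (2021). Identifying shocks via time-varying volatility. \emph{Rev. Econ. Stud.} 88.
\item Phillips, P.~C.~B. (1973). The problem of identification in finite parameter continuous time models. \emph{J. Econometrics} 1.
\item Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Rev. Econ. Stat.} 85.
\item Rogers, L.~C.~G. (2023). Things we think we know. In \emph{Options --- 45 Years since the Publication of the Black--Scholes--Merton Model}. World Scientific.
\item Samko, S., A. Kilbas and O. Marichev (1993). \emph{Fractional Integrals and Derivatives}. Gordon and Breach.
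\item Sentana, E. and G. Fiorentini (2001). Identification, estimation and testing of conditionally heteroskedastic factor models. \emph{J. Econometrics} 102.
\item Tank, A., E. Fox and A. Shojaie (2019). Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. \emph{Biometrika} 106.
\item Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43.
\end{description}}

\appendix
\section{Kernel tails}\label{tails}

We say that a function \emph{has decay spectrum} $\mu_0+\mu_1'$ if it has an absolutely convergent representation \eqref{tail} for large $x$, with possibly complex measures. In this appendix $g$ satisfies Assumption 1 and $S=\supp\nu$. We take $x_0$ to be an integer, which is no restriction.

\begin{lemma}\label{spec}
\textbf{(i)} If $f$ has a decay spectrum and $f(k)=0$ for all large integers $k$, then this spectrum is zero.

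\textbf{(ii)} If $F$ is holomorphic in a disc centered at $y_0\in S$ and $F\nu=0$ near $y_0$, then $F\equiv0$.

\textbf{(iii)} Let $h$ be in $L^2(\R_+)$, or a finite measure with compact support in $[0,\infty)$. Then $g\star h$ has decay spectrum $H\nu$. If $(g\star h)(k)=0$ for all large integers $k$, then $h=0$.
\end{lemma}

\begin{proof}
(i) Let $\mu_0,\mu_1$ represent $f$, and let $k_0$ be large. By hypothesis, $\int\varphi\,d\mu_0-\int\varphi'\,d\mu_1=0$ whenever $\varphi(y)=e^{-k_0y}\psi(e^{-y})$ with $\psi$ a polynomial. The measures $e^{-k_0y}|\mu_i|(dy)$ are finite and polynomials are dense in $C^1[0,1]$. The identity therefore extends to $\psi\in C^1[0,1]$, which covers every $\varphi\in C_c^\infty(0,\infty)$.

(ii) The function $F$ vanishes on $S$ near $y_0$, and $y_0$ is an accumulation point of $S$.

(iii) For $t\ge x_0$ we have $(\bar g\star|h|)(t)<\infty$. Fubini's theorem gives
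\begin{equation}\label{star}
(g\star h)(t)=\int e^{-ty}\big(H\mu_0-H'\mu_1+tH\mu_1\big)(dy),
\end{equation}
and $H\mu_0-H'\mu_1+(H\mu_1)'=H\nu$. The last claim follows from (i), (ii) and the uniqueness of Laplace transforms.
\end{proof}

Suppose that $F$ has distributional boundary values from both sides on part of the negative axis. Its \emph{jump} there is
\[
[F](y)=\frac{F(-y-i0)-F(-y+i0)}{2\pi i}.
\]
If $A$ is holomorphic across that part of the axis, then $[AF]=A(-y)[F]$.

\begin{lemma}\label{cont}
\textbf{(i)} $G$ extends holomorphically to $\Omega=\C\setminus(-\infty,0]$, and also across every point $-y$ with $y\in(0,\infty)\setminus S$. On $(0,\infty)$ we have $[G]=\nu$.

\textbf{(ii)} Let $P$ be bounded and $1$-periodic with mean $P_0$, and let $G_P$ be the Laplace transform of $gP$. Then $G_P-P_0G$ extends holomorphically to the strip $|\im b|<2\pi$.
\end{lemma}

\begin{proof}
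For $\re w>0$ put
\[
E_P(w)=\int_{x_0}^\infty e^{-wx}P(x)\,dx=\frac{e^{-x_0w}}{1-e^{-w}}\int_0^1e^{-wx}P(x)\,dx .
\]
By \eqref{tail}, $G_P(b)$ is an entire function plus
\begin{equation}\label{GP}
\int E_P(b+y)\,\mu_0(dy)-\int E_P'(b+y)\,\mu_1(dy).
\end{equation}
Both $E_P$ and $E_P'$ are $O(e^{-x_0\re w})$ as $\re w\to\infty$. If $P$ has mean zero, then $E_P$ is holomorphic for $|\im w|<2\pi$, and hence so is \eqref{GP}. Applying this to $P-P_0$ proves (ii).

For $P=1$ we have $E_P(w)=e^{-x_0w}/w$, which gives the extension to $\Omega$. Let $\chi\in C_c^\infty(0,\infty)$ equal $1$ near a point $y_0>0$. Since $E_1(w)-1/w$ is entire, \eqref{GP} shows that $G(b)-\langle\chi\nu,(b+\cdot)^{-1}\rangle$ is holomorphic near $-y_0$. The rest of (i) follows from the Sokhotski--Plemelj formula for this Cauchy transform.
\end{proof}

\section{Proofs}\label{proofs}

Write $M(w)=\int w(s)\sigma_s\,dW_s$. By Assumption 2, $M$ is an isometry from $L^2(\R)$ into $L^2(\mathbb P)$.

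\begin{proof}[Proof of Lemma \ref{moments}]
Let $\Phi\in L^2(\mathcal F_j)$. By the Riesz representation theorem there is $h\in L^2(\R_+)$, with $\|h\|_2\le\|\Phi\|_2$, such that
\begin{equation}\label{riesz}
\E[\Phi M(w)]=\int_0^\infty w(j-u)h(u)\,du,\qquad w\in L^2(\R).
\end{equation}
The part of $w$ on $(j,\infty)$ contributes nothing, by the martingale property. In particular, $\E[\Phi X_{j+k}]=(g\star h)(k)$.

For $j,k\ge q$, Assumption 2 removes first $\varepsilon_{j+k}$ and then $\varepsilon_j$, so $R_\Psi(j,k)=\E[\Psi X_jX_{j+k}]$. Take $\Phi=\Psi X_j$. If $\Psi=1$, then $h=g$. In general $\Psi$ is $\mathcal F_0$-measurable, so for $w$ supported in $(0,j)$,
\[
\E[\Psi X_jM(w)]=\int_0^jg(j-s)w(s)\E[\Psi\sigma_s^2]\,ds .
\]
This gives \eqref{hj}.
\end{proof}

Theorem \ref{main} follows at once from Lemma \ref{moments} and the next result. Use the same function $\Psi$ in both models, and the larger of the two values of $q$.

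\begin{proposition}\label{rigid}
Let $g,\tg$ satisfy Assumption 1, with $(g\star g)(k)=(\tg\star\tg)(k)$ for all large integers $k$. Let $v,\tv\in L^\infty(\R_+)$. Suppose that for every integer $j\ge q$ there are $h_j,\tilde h_j\in L^2(\R_+)$ such that
\[
h_j=g\,v(j-\cdot)\quad\text{and}\quad\tilde h_j=\tg\,\tv(j-\cdot)\quad\text{on }(0,j),
\]
and $(g\star h_j)(k)=(\tg\star\tilde h_j)(k)$ for all large integers $k$. If $(v,\tv)$ is not a.e.\ constant, then $g=\tg$.
\end{proposition}

\begin{proof}
Suppose that $g\ne\tg$. By symmetry we may assume $d=\tilde\alpha-\alpha\in[0,1)$. Take a common integer $x_0$.

\medskip\noindent\textbf{Step 1: an equation in continuous time.}
Lemma \ref{spec} gives
\begin{equation}\label{Gnu}
G\nu=\tG\tilde\nu,\qquad H_j\nu=\tilde H_j\tilde\nu .
\end{equation}
The zeros of $G$ and $\tG$ in $(0,\infty)$ are isolated, so by Assumption 1(iii) the spectra $\nu,\tilde\nu$ have the same support $S$. Also $(\tG H_j-G\tilde H_j)\nu=0$, and hence $\tG H_j=G\tilde H_j$. This is a cross-relation of the kind used in blind channel identification (Xu et al., 1995).

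The class $\mathcal A$ is closed under sums and convolutions. For $\ell\in\mathcal A$ it also contains $\sum_{n\ge1}(-1)^n\ell^{*n}$, because $|\ell^{*n}(x)|\le(C\Gamma(\eta))^np_{n\eta-1}(x)e^{Cx}$. Assumption 1(i) therefore gives, for large $\re b$,
\begin{equation}\label{kappa}
\kappa(b):=\frac{\tG(b)}{G(b)}=c_*b^{-d}\Big(1+\int_0^\infty e^{-bx}m(x)\,dx\Big),
\end{equation}
with $c_*>0$ and $m\in\mathcal A$. Put $\mathcal Kf=c_*I^d(f+m*f)$, where $I^df=p_{d-1}*f$ for $d>0$ and $I^0f=f$. Then $\tilde h_j=\mathcal Kh_j$. The operator $\mathcal K$ is causal, so
\begin{equation}\label{E}
\tg\,\tv(j-\cdot)=\mathcal K\big(g\,v(j-\cdot)\big)\quad\text{on }(0,j),\qquad j\ge q .
\end{equation}
Let $V$ be the space of all $\bv=(v,\tv)\in L^\infty(\R_+;\C^2)$ that satisfy \eqref{E}. It is invariant under the shift $T\bv=\bv(1+\cdot)$, and it contains a nonconstant element.

\medskip\noindent\textbf{Step 2: a Volterra equation of the second kind.}
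Let $j_0=\max\{q,x_0+3\}$. We claim that for each $s\in[0,1]$ the sequences $(g(j-s))_{j\ge j_0}$ and $(\tg(j-s))_{j\ge j_0}$ are linearly independent. Otherwise Lemma \ref{spec}, with $h$ the unit mass at $1-s$, gives $\tilde\nu=a\nu$ for a real $a\ne0$. Then \eqref{Gnu} gives $G=a\tG$. Thus $g=a\tg$ and $\nu=a\tilde\nu=a^2\nu$. Both kernels are positive near zero, so $a=1$, contrary to $g\neq\tg$.

For kernels $e,f$ and integers $j,j'\ge j_0$, write
\[
D_{e,f}(s,t)=e(j'-s)f(j-t)-e(j-s)f(j'-t),\qquad D(s)=D_{\tg,g}(s,s).
\]
By the claim, continuity and compactness, we can divide $[0,1]$ into finitely many intervals and choose $(j,j')$ on each so that $|D(s)|$ is bounded away from zero. Let $J$ be the largest integer chosen.

Let $\bv\in V$. We use \eqref{E} for $j$ at the point $j-s$, and for $j'$ at the point $j'-s$. Multiply these identities by $g(j'-s)$ and $g(j-s)$, respectively, and subtract. For a.e.\ $s\in(0,1)$ this gives
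\begin{equation}\label{V1}
D(s)\tv(s)=-\int_s^Jm_1(t-s)D_{g,g}(s,t)v(t)\,dt .
\end{equation}
Here $m_1=c_*(p_{d-1}+p_{d-1}*m)$ if $d>0$. If $d=0$, the terms in $v(s)$ cancel and $m_1=c_*m$. In both cases $m_1\in\mathcal A$.

To solve for $v(s)$ when $d>0$, we first invert $I^d$ by Marchaud's formula (Samko et al., 1993, Theorem 6.1). It states that if $f=I^d\phi$ with $\phi\in L^1$ and $0<d<1$, then
\[
\phi(x)=\lim_{\epsilon\downarrow0}\frac{d}{\Gamma(1-d)}\int_\epsilon^\infty\frac{f(x)-f(x-u)}{u^{1+d}}\,du\qquad\text{in }L^1 .
\]
By causality it applies on $(0,j)$, and \eqref{E} becomes
\[
g(j-s)v(s)+\int_s^jm(t-s)g(j-t)v(t)\,dt
=\lim_{\epsilon\downarrow0}\,c_d\int_{s+\epsilon}^\infty\frac{\tg(j-s)\tv(s)-\tg(j-t)\tv(t)}{(t-s)^{1+d}}\,dt,
\]
where $c_d=d/(c_*\Gamma(1-d))$. For $d=0$ the right side is replaced by $\tg(j-s)\tv(s)/c_*$. Multiply by $\tg(j'-s)$ and subtract the same expression with $j,j'$ interchanged. The terms in $\tv(s)$ cancel before the limit is taken, and we obtain
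\begin{equation}\label{V2}
D(s)v(s)=-\int_s^Jm(t-s)D_{\tg,g}(s,t)v(t)\,dt-c_d\int_s^J\frac{D_{\tg,\tg}(s,t)}{(t-s)^{1+d}}\tv(t)\,dt ,
\end{equation}
with $c_0=0$.

These integrals converge absolutely. For $t\le2$, the kernels are evaluated in $[x_0+1,J]$, where they are smooth, so $D_{\tg,\tg}(s,t)=O(t-s)$. For $t>2$ we have $t-s>1$, and $|g(x)|+|\tg(x)|\le Cx^{-1/2}$ on $(0,J)$. Thus \eqref{V1} and \eqref{V2} show that every $\bv\in V$ satisfies
\begin{equation}\label{volt}
\bv(s)=\int_s^JA(s,t)\bv(t)\,dt\qquad\text{for a.e. }s\in(0,1).
\end{equation}
The matrix $A$ does not depend on $\bv$, and for some $\theta\in[\frac12,1)$,
\begin{equation}\label{Abound}
|A(s,t)|\le C(t-s)^{-\theta}+C\sum_{i=3}^J|t-i|^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: a Floquet solution.}
We use the compact period map, as in the theory of periodic delay equations (Hale and Verduyn Lunel, 1993, Chapter 8). Choose $p<\infty$ whose conjugate exponent satisfies $\theta p'<1$, and let $\mathcal B=L^p((0,J);\C^2)$. By \eqref{Abound}, $A(s,\cdot)$ is bounded in $L^{p'}$, uniformly in $s$. The integral operator in \eqref{volt} thus maps weakly null sequences to uniformly bounded, pointwise null sequences. It is therefore compact from $\mathcal B$ to $L^p(0,1)$.

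For $\phi\in\mathcal B$, let $U\phi$ be the function that equals $\phi(\cdot-1)$ on $(1,J)$ and solves \eqref{volt} on $(0,1)$. This defines a bounded operator, since the Neumann series of a weakly singular Volterra operator converges. It is the sum of a nilpotent shift and a compact operator, so $U^J$ is compact. Let $\Pi$ be the spectral projection of $U$ for $\{|\zeta|\ge1\}$. By Riesz--Schauder theory, $\Pi$ has finite rank, $U$ is injective on its range, and $\|U^n(I-\Pi)\|\to0$.

For $\bv\in V$, let $\bv_n$ be the restriction of $T^n\bv$ to $(0,J)$. By \eqref{volt}, $\bv_n=U^k\bv_{n+k}$ for all $k$. The sequence $(\bv_n)$ is bounded, so letting $k\to\infty$ gives $(I-\Pi)\bv_n=0$. It follows that $\bv_0$ determines every $\bv_n$. Hence $V$ is finite dimensional. The shift $T$ is a contraction on $V$, and it is injective because $\bv_0=U\bv_1$.

The shift has a nonconstant eigenvector. This is clear if it has an eigenvalue other than $1$. Otherwise it is unipotent and power bounded, so it is the identity, and any nonconstant element of $V$ will do. We thus obtain a nonconstant solution
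\[
v(s)=e^{-zs}P(-s),\qquad\tv(s)=e^{-zs}\tilde P(-s),\qquad\re z\ge0,
\]
with $P,\tilde P$ bounded and $1$-periodic. Adding a multiple of $2\pi i$ to $z$ shifts the Fourier coefficients of $P$ and $\tilde P$. As the solution is nonconstant, we can arrange that $z\ne0$ and that the means $P_0,\tilde P_0$ are not both zero.

Letting $j\to\infty$ in \eqref{E} gives $\tg\tilde Pe^{z\cdot}=\mathcal K(gPe^{z\cdot})$ on $\R_+$. Taking Laplace transforms,
\begin{equation}\label{floq}
G(b+z)\,\tG_{\tilde P}(b)=\tG(b+z)\,G_P(b),\qquad\re b>0 .
\end{equation}

\medskip\noindent\textbf{Step 4: two reflections.}
If $z$ is not real, take any $y_0\in S$. If $z>0$, take $y_0\in S$ with $y_0<\inf S+z$ and $y_0\ne z$. This is possible because $S$ has no isolated points. In both cases Lemma \ref{cont} shows that \eqref{floq} continues to $0<|\im b|<\delta$ for some $\delta>0$. It also shows that $G(b+z)$ and $\tG(b+z)$ are holomorphic across the axis near $b=-y_0$. Taking jumps in \eqref{floq}, we get
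\[
\tilde P_0\,G(z-y)\,\tilde\nu=P_0\,\tG(z-y)\,\nu\qquad\text{near }y_0 .
\]
Multiply by $\tG(y)$, and use \eqref{Gnu} and Lemma \ref{spec}(ii). This gives $\tilde P_0G(z-y)G(y)=P_0\tG(z-y)\tG(y)$ in a complex disc around $y_0$. Neither product of transforms vanishes identically, so both means are nonzero. With $a=\tilde P_0/P_0$,
\begin{equation}\label{ref1}
\kappa(y)\,\kappa(z-y)=a .
\end{equation}

The function $\kappa$ is meromorphic off $(-\infty,0]$, and $a/\kappa(z-\cdot)$ is meromorphic off $z+[0,\infty)$. Since $z\ne0$ and $\re z\ge0$, these half-lines are disjoint, and the complement of their union is connected. By \eqref{ref1} the two functions agree on that complement. So $\kappa$ extends meromorphically to $\C$, and \eqref{ref1} holds everywhere.

Now take jumps in $\tG=\kappa G$ near a point of $S$ at which $\kappa(-\cdot)$ has no pole. This gives $\tilde\nu=\kappa(-y)\nu$ there. By \eqref{Gnu} and Lemma \ref{spec}(ii),
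\begin{equation}\label{ref2}
\kappa(y)\,\kappa(-y)=1 .
\end{equation}
Together, \eqref{ref1} and \eqref{ref2} give $\kappa(b+z)=a\kappa(b)$. For large $\re b$, \eqref{kappa} and the Riemann--Lebesgue lemma now yield
\[
a^n\kappa(b)=\kappa(b+nz)=c_*(b+nz)^{-d}(1+o(1)),\qquad n\to\infty .
\]
The ratio of consecutive terms tends to $1$, so $a=1$. Then $d=0$ and $\kappa\equiv c_*$. Finally, \eqref{ref2} gives $c_*=1$. Hence $g=\tg$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
By Theorem \ref{main}, $g=\tg$. Put $\phi_k=g(k-\cdot)$, so that $X_k=M(\phi_k)$.

(i) It suffices to prove $\E e^{iM(w)}=\E e^{i\tilde M(w)}$ for all real $w\in L^2(\R)$, since the integrated variance is a quadratic variation. By density we may assume that $w$ is supported on a finite union $K$ of disjoint compact intervals, and is a nonzero constant on each.

For complex $f\in L^2(\R)$ put
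\[
\mathcal E(f)=\exp\Big(i\rho\int f\sigma\,dB-\frac{1-\rho^2}2\int f^2\sigma^2\,ds\Big).
\]
For real $f$, conditioning on $(\sigma,B)$ gives $\E\mathcal E(f)=\E e^{iM(f)}$. Since $|\rho|<1$, there is $\epsilon>0$ such that the pointwise bound $|\im f|\le\epsilon|\re f|$ implies
\[
|\mathcal E(f)|^2\le Z\exp\Big(-\epsilon\int|f|^2\sigma^2ds\Big).
\]
Here $Z$ is the stochastic exponential of $-2\rho\int(\im f)\sigma\,dB$, so $\E Z\le1$. On this sector, $(1+\int|f|^2\sigma^2ds)^{1/2}\mathcal E(f)$ is therefore bounded in $L^2(\mathbb P)$. The derivative of $\mathcal E$ in a direction $e\in L^2(\R)$ is
\[
\partial_e\mathcal E(f)=\Big(i\rho\int e\sigma\,dB-(1-\rho^2)\int ef\sigma^2ds\Big)\mathcal E(f).
\]
By Cauchy--Schwarz, it is uniformly integrable over the sector for fixed $e$, and $\E|\partial_e\mathcal E(f)|\le C\|e\|_2$. So we may differentiate under the expectation within the sector. Let $\varphi(f)$ and $\partial_e\varphi(f)$ be the differences between the two models of $\E\mathcal E(f)$ and $\E\partial_e\mathcal E(f)$.

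Let $\mathcal L$ be the set of finite real combinations $f$ of the $\phi_k$, $k>\max K+x_0$, such that $fw>0$ on $K$. By Lemma \ref{spec}(iii) and the Hahn--Banach theorem, these $\phi_k$ span a dense subspace of $C(K)$. Hence $\mathcal L$ is nonempty. For $f\in\mathcal L$, the map $\zeta\mapsto\varphi(f+\zeta w)$ is holomorphic near $[0,\infty)$. Let $\varphi_n(f)$ be its $n$-th derivative at zero.

We show by induction that $\varphi_n=0$ on $\mathcal L$. For $n=0$ this is the equality of the sampled laws. Suppose it holds for $n$, and fix $f\in\mathcal L$. Integrating over a small circle around zero, set
\[
\Lambda(e)=\frac{n!}{2\pi i}\oint\partial_e\varphi(f+\zeta w)\,\frac{d\zeta}{\zeta^{n+1}} .
\]
This is a bounded linear functional on $L^2(\R)$. Choose an integer $j>\max K+x_0$ beyond which $f$ vanishes. By the martingale property, $\Lambda(e)=0$ for $e$ supported in $(j,\infty)$. Thus $\Lambda(e)=\int_0^\infty e(j-u)h(u)\,du$ for some $h\in L^2(\R_+)$. For $k\ge1$ and small real $t$ we have $f+t\phi_{j+k}\in\mathcal L$, so
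\[
(g\star h)(k)=\Lambda(\phi_{j+k})=\frac d{dt}\varphi_n(f+t\phi_{j+k})\Big|_{t=0}=0 .
\]
Lemma \ref{spec}(iii) gives $h=0$. Therefore $\varphi_{n+1}(f)=\Lambda(w)=0$, which completes the induction.

By analyticity, $\varphi(f+w)=0$ for all $f\in\mathcal L$. Replacing $f$ by $\delta f$ and letting $\delta\downarrow0$ gives $\varphi(w)=0$.

(ii) By the Burkholder--Davis--Gundy and Minkowski inequalities, every $M(w)$ has all moments. Consider products $\Phi=X_{k_1}\cdots X_{k_l}M(w_1)\cdots M(w_n)$, where the $k_i$ are integers and each $w_i$ vanishes on a right half-line. We claim that $\E\Phi=\E\tilde\Phi$. For $n=0$ this is the hypothesis.

Assume the claim for $n$ and all $l$, and let $\Phi$ be such a product. Choose $j$ so large that $\Phi$ and $\tilde\Phi$ are measurable at time $j$, and define $h,\tilde h$ by \eqref{riesz}. The claim for $\Phi X_{j+k}$ gives $(g\star(h-\tilde h))(k)=0$ for $k\geq1$. So $h=\tilde h$, and \eqref{riesz} gives the claim for $n+1$. Now take $w_i=g(t_i-\cdot)$.
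\end{proof}

\begin{proof}[Proof of Proposition \ref{cluster}]
Suppose that Assumption 3 fails. By mean-square continuity of $\sigma^2$ and truncation, $\E[\Psi\sigma_s^2]$ is constant in $s\ge0$ for every square integrable function $\Psi$ of $(Y_k)_{k\le0}$. In case (i), put $k_0=0$. In case (ii), take an integer $k_0>\max\{q,x_0\}$ with $g(k_0)\ne0$, which exists by Lemma \ref{spec}.

Fix $\tau>0$, and put $\gamma^\circ=\gamma(\tau+\cdot)-\gamma$ and $a_k(u)=g(u)g(u+k)$. Taking $\Psi=Y_{-k}Y_0$ with $k\ge k_0$ shows that
\[
d_k(s):=\int_0^\infty a_k(u)\gamma^\circ(s+u)\,du=0,\qquad s\ge k .
\]
By Fubini's theorem, for $s\ge k_0$,
\[
\int_0^\infty a_{k_0}(u)d_k(s+u)\,du=\int_0^\infty a_k(u)d_{k_0}(s+u)\,du=0 .
\]
That is, $a_{k_0}*d_k(k-\cdot)=0$ on $(0,k-k_0)$. By Titchmarsh's convolution theorem, the left endpoints of supports add under convolution. Since $0\in\supp a_{k_0}$, the continuous function $d_k$ vanishes on $[k_0,\infty)$.

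For fixed $s\ge k_0$, this says that $(g\star h)(k)=0$ for all $k\ge k_0$, where $h=g\,\gamma^\circ(s+\cdot)$. So $h=0$, and $\gamma^\circ(s)=0$ because $g>0$ near zero. As $\tau$ was arbitrary, $\gamma$ is constant on $[k_0,\infty)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
(i) Here $G(b)=\Gamma(1+\alpha)(b+\lambda)^{-1-\alpha}$. For $N\ge1$ put $G_N(b)=G(b)(1+b/N)^{\alpha-\tilde\alpha}$. Let $r,r_N$ be the covariance functions with Fourier transforms $f(\omega)=|G(i\omega)|^2$ and $f_N(\omega)=|G_N(i\omega)|^2$. Uniformly in $N$,
\[
f_N(\omega)\ge C^{-1}(1+|\omega|)^{-3},\qquad|f_N^{(n)}(\omega)|\le C_n(1+|\omega|)^{-n-2-2\min\{\alpha,\tilde\alpha\}} .
\]
By dominated convergence, $\omega^l(f_N-f)^{(n)}\to0$ in $L^1$ for $0\le l\le n$. Let $\chi$ be smooth, even, supported in $(-1,1)$ and equal to $1$ near zero. It follows that
\[
e_N=(1-\chi)(r-r_N)+\big(r(0)-r_N(0)\big)\chi
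\]
tends to zero in the Schwartz space. The function $\tilde r=r_N+e_N$ agrees with $r$ at zero and for $|t|\ge1$.

Write hats for Fourier transforms, and fix $N$ so large that $|\hat e_N|\le f_N/2$. Then $\log(1+\hat e_N/f_N)=\hat a$ for a real even Schwartz function $a$. Define
\[
\tG(b)=G_N(b)\exp\Big(\int_0^\infty e^{-bx}a(x)\,dx\Big).
\]
This is an outer function in the Hardy space $H^2$ of the right half-plane, and $|\tG(i\omega)|^2=f_N+\hat e_N$. It is thus the Laplace transform of a real $\tg\in L^2(\R_+)$ with $\tg\star\tg=\tilde r$. The two sampled Gaussian sequences have the same law.

We verify Assumption 1. The function $b^{1+\tilde\alpha}\tG(b)$ is a positive constant times three factors: $(1+\lambda/b)^{-1-\alpha}$, $(1+N/b)^{\alpha-\tilde\alpha}$ and the exponential. By series expansion, each is $1$ plus the Laplace transform of an exponentially bounded function. This gives part (i) of the assumption.

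For the tail, put $Q=G/\tG$. On $[\lambda,\infty)$ it is smooth and positive, and $Q,Q'$ are polynomially bounded. With $\mu_1(dy)=p_{-\alpha}(y-\lambda)\,dy$, set
\[
g^\sharp(x)=\int e^{-xy}\big(xQ(y)-Q'(y)\big)\mu_1(dy),\qquad x\ge1 .
\]
This tail satisfies Assumption 1(ii)--(iii), with decay spectrum $Q\nu$. By \eqref{star}, for $t\ge1$,
\[
(g^\sharp\star\tg)(t)=\int e^{-ty}\big(tG(y)-G'(y)\big)\mu_1(dy)=r(t)=(\tg\star\tg)(t).
\]
So $(\tg-g^\sharp)(1+\cdot)$ is orthogonal to all right translates of $\tg$. By the Beurling--Lax theorem (Lax, 1959), the right translates of a function with outer Laplace transform span $L^2(\R_+)$. Hence $\tg=g^\sharp$ on $(1,\infty)$.

(ii) Take $g=x^\alpha L$ and $\tg=x^{\tilde\alpha}\tilde L$ of unit $L^2$ norm, where $L,\tilde L$ are smooth on $[0,\infty)$, positive at zero and supported in $[0,1]$. Let $Z$ be a positive stationary process with mean one, independent of $W$, whose autocovariance is positive and tends to zero. Put $\sigma^2=\tg^2*Z$ and $\tilde\sigma^2=g^2*Z$. Given $Z$, the observations in both models are independent centered Gaussians with variances $(g^2*\tg^2*Z)(k)$. Assumption 3 holds because $\operatorname{Cov}(X_0^2,\sigma_s^2)$ is positive and tends to zero, and likewise in the second model.
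\end{proof}

\begin{proof}[Proof of Theorem \ref{long}]
Take a common $\lambda$. For $l=0,1$, let $A_l(b)=\int_0^\infty e^{-bu}g(u)g(u+l)\,du$, which is holomorphic for $\re b>-2\lambda$. Given $\sigma$, the process $X$ is Gaussian, and the conditional covariance of $X_0$ and $X_k$ is $O(e^{-\lambda k})$ in $L^2(\mathbb P)$. Hence
\[
\operatorname{Cov}(X_0^2,X_kX_{k+l})=\iint g(u)^2g(u')g(u'+l)\gamma(k+u-u')\,du\,du'+O(e^{-2\lambda k}).
\]
For all real $t$, $\gamma(t)$ differs from $\int_{(0,\lambda/2)}e^{-ty}\pi(dy)$ by at most $Ce^{-\lambda t/2}$. Therefore
\[
\operatorname{Cov}(X_0^2,X_kX_{k+l})=\int_{(0,\lambda/2)}e^{-ky}A_0(y)A_l(-y)\,\pi(dy)+O(e^{-\lambda k/2}).
\]

A finite signed measure $\varpi$ on $(0,\lambda/2)$ with $\int e^{-ky}\varpi(dy)=O(e^{-\lambda k/2})$ along the integers is zero. Indeed, its generating function $\int(1-\zeta e^{-y})^{-1}\varpi(dy)$ extends holomorphically to $|\zeta|<e^{\lambda/2}$, and Stieltjes inversion applies. So the measures $A_0(y)A_l(-y)\pi(dy)$ on $(0,\lambda/2)$ are the same for both processes.

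Since $A_0,\tilde A_0>0$ on the real axis, the ratios $A_1/A_0$ and $\tilde A_1/\tilde A_0$ agree at $-y$ for every $y\in(0,\lambda/2)\cap\supp\pi$. These points accumulate at zero, so the ratios agree identically. By Karamata's Abelian theorem,
\[
\frac{A_1(b)}{A_0(b)}\sim\frac{g(1)\,\Gamma(1+\alpha)}{\Gamma(1+2\alpha)}\,\frac{b^\alpha}{L(1/b)},\qquad b\to+\infty .
\]
Thus $\alpha=\lim_{b\to\infty}\log|A_1(b)/A_0(b)|/\log b=\tilde\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
We first show that $\mathcal M$ is compact. From any sequence in $\mathcal M$, a diagonal argument gives a subsequence along which the kernels converge in $L^2$, each $h_{ij}$ converges weakly in $L^2$, and each $v_i$ converges weak-$*$ in $L^\infty$. The constraints \eqref{hj} and the products $(\tg\star h_{ij})(k)$ pass to the limit, because the kernels converge strongly.

By Lemma \ref{moments}, $(g,R)\in\mathcal M$. The bounded $\Psi$ for which $v_\Psi$ is a.e.\ constant form a vector space that is closed under bounded pointwise limits. By the monotone class theorem and Assumption 3, some $\Psi_i$ lies outside this space. Proposition \ref{rigid} then shows that $(\tg,R)\in\mathcal M$ only if $\tg=g$.

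By the ergodic theorem, $\mathsf d(\widehat R_n,R)\to0$ almost surely. On that event, every limit point of the pairs selected in Step 2 has the form $(\tg,R)$, and so equals $(g,R)$. Hence $\widehat g_n\to g$ and $\widehat\alpha_n\to\alpha$.

Under $H_0$ we have $T_n\le\mathsf d(\widehat R_n,R)=o_p(\delta_n)$. Under the alternative, $R$ lies outside the compact set of arrays allowed in Step 3, so $\liminf_n T_n>0$ almost surely.
\end{proof}

\end{document}
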